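\documentclass{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\VR}{\operatorname{VR}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\epsilon}{\varepsilon}

\title{Expectation of topological invariants via centers of mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Paik and van Koert showed that, at a fixed small scale, the expected Betti numbers of the Vietoris-Rips and \v{C}ech complexes of a random sample converge to those of the underlying closed manifold, and that the variances tend to zero.
We give a short, self-contained proof that treats both complexes at once.
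In place of the nerve theorem and the theorems of Hausmann and Latschev, it uses three explicit maps and the convexity of the squared distance.
We also reprove continuity in the scale parameter.
\end{abstract}

\maketitle

\section{Introduction}
A basic task in topological data analysis is to estimate an invariant of a manifold $M$ from a complex built on finitely many random points of $M$.
A single sample can give the wrong answer, so it is natural to average.
Paik and van Koert \cite{PvK} proved the two theorems below about such averages.
The first describes the dependence on the scale.
Throughout, $T$ is a real-valued invariant of finite simplicial complexes, and $\X_n=(X_1,\ldots,X_n)$ consists of independent points with law $\mu$.

\begin{theorem}
\label{thm:continuity}
Let $M$ be a complete, oriented Riemannian manifold, and let $\mu$ be a probability measure given by a semi-positive top-form.
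For each $n$, the function $t\mapsto \E[T(\VR(\X_n,t))]$ is continuous on $[0,\infty)$.
It is Lipschitz if there is $K$ with $|\mu(B_b(p))-\mu(B_a(p))|\leq K|b-a|$ for all $p$, $a$ and $b$.
\end{theorem}

The second says that the average tends to the right value.
It is the harder of the two, and our main concern.

\begin{theorem}
\label{thm:moments}
Let $M$ be a closed, oriented Riemannian manifold, and let $\mu$ be a probability measure given by a positive top-form.
Let $S$ be either the \v{C}ech or the Vietoris-Rips construction.
Suppose that $T$ is a homotopy invariant and that $T(\X_n,t):=T(S(\X_n,t))$ is bounded in absolute value by a polynomial in $n$.
Then there is $\epsilon_0>0$ such that for every $t\in(0,\epsilon_0)$,
\[
\lim_{n\to\infty}\E[T(\X_n,t)]=T(M)
\qquad\text{and}\qquad
\lim_{n\to\infty}\operatorname{Var}[T(\X_n,t)]=0.
\]
\end{theorem}

The statement in \cite{PvK} says ``topological invariant''.
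Homotopy invariance is what the proof there uses, and it is needed, as the dimension of the complex shows.

A large sample is dense with overwhelming probability, so the substance of Theorem~\ref{thm:moments} is that the complex of a dense sample is homotopy equivalent to $M$.
For this, \cite{PvK} cites the nerve theorem in the \v{C}ech case and Latschev's theorem \cite{Latschev} in the Vietoris-Rips case.
Latschev's theorem has since been reproved and extended, see for example \cite{LV,Majhi,KMT,OW,Kom}.
The short proof of Majhi \cite{Majhi} combines a Riemannian Jung theorem, barycentric subdivision, Whitehead's theorem, and Hausmann's theorem \cite{Hausmann} on the infinite complex $\VR(M,t)$.
Hausmann's theorem in turn follows from Dowker duality and the nerve theorem \cite{Virk}.
Recently Komendarczyk \cite{Kom} removed Whitehead's theorem from this argument.
His proof still needs a Jung-type estimate and subdivisions, and it passes through Hausmann's theorem, which he derives by iterating the subdivision.

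Our proof uses none of these tools, and the only spaces in it are $M$ and the finite complex.
We map the complex to $M$ by the center of mass, and we map back by a partition of unity.
The obstacle, which is the reason for avoiding centers of mass in \cite{Kom}, is that a center of mass can be almost a full diameter away from a vertex.
However, an averaging argument shows that \emph{some} vertex is always substantially closer.
We move all the weight to the close vertices along a straight line, and a second straight line then leads to the partition of unity.

The closest earlier argument is that of Adamaszek, Adams and Frick \cite{AAF}.
They use Karcher's center of mass \cite{Karcher} and a linear homotopy for the metric thickening of all of $M$, where the center is itself a vertex and the obstacle does not arise.
Reweighting by a bump function is the ``pumping'' of \cite{AFV,Gillespie}, used there to compare thickenings with complexes.
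Variances and partitions of unity are applied to thickenings in \cite{AMMW}, and \eqref{eq:variance} below is a form of the standard variance inequality, compare \cite{Sturm}.
What we add is the combination of these devices in Proposition~\ref{prop:equivalence}.
It covers samples lying in $M$, which is all that Theorem~\ref{thm:moments} requires, whereas Latschev's theorem also allows Gromov-Hausdorff noise.
The two union bounds below are those of \cite{PvK}, and the one for coverings already appears in \cite{NSW}.
For Theorem~\ref{thm:continuity} the simplification is modest: we avoid the cut locus and the analysis of edge creation times.

\section{Preliminaries}

\subsection{Complexes and notation}
Manifolds are smooth, have no boundary, and have positive dimension.
We write $d$ for the Riemannian distance, which is infinite between different components, and $B_t(p)$ for the open ball in $M$.
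Given $\X=(x_1,\ldots,x_n)\in M^n$, a nonempty set $\sigma\subseteq\{1,\ldots,n\}$ is a simplex of
\begin{itemize}
\item the {\bf Vietoris-Rips complex} $\VR(\X,t)$ if $d(x_i,x_j)\leq t$ for all $i,j\in\sigma$;
\item the {\bf \v{C}ech complex} $\check C(\X,t)$ if some $p\in M$, called a {\bf witness}, has $d(x_i,p)<t$ for all $i\in\sigma$.
\end{itemize}
We identify a complex with the compact set of probability vectors $z\in\R^n$ whose support $\supp z=\{i~|~z_i>0\}$ is a simplex.
The points $x_i$ with $i\in\supp z$ are the {\bf vertices of} $z$.
If $\supp z\cup\supp z'$ is a simplex, then the segment from $z$ to $z'$ lies in the complex.
For a nonzero vector $w$ with nonnegative entries, we write $[w_i]_i$ for the probability vector $w/\sum_i w_i$.
Finally, $a_+:=\max(a,0)$.

\subsection{Probability measures}
A measure given by a semi-positive top-form has a continuous nonnegative density in each chart, so it vanishes on sets that are Lebesgue null in charts.
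If the form is positive, then nonempty open sets have positive measure.
These are the only properties of $\mu$ that we use.
Each condition $\sigma\in S(\X,t)$ is closed or open in $\X$, and there are finitely many complexes on $n$ vertices.
Hence $T(S(\X,t))$ is measurable in $\X$, and its absolute value has a bound $A_n$ independent of $\X$ and $t$.

\subsection{An ingredient from Riemannian geometry}
\label{sec:geometry}
Let $M$ be closed.
The map $(x,v)\mapsto(x,\exp_xv)$ is a diffeomorphism from a neighborhood of the zero section of $TM$ onto a neighborhood of the diagonal of $M\times M$, and there $d(x,\exp_xv)^2=|v|^2$.
So $d^2$ is smooth near the diagonal, and on the diagonal its Hessian in the second variable is twice the metric.
By continuity and compactness there is $r>0$, smaller than the injectivity radius, such that
\begin{equation}
\label{eq:convex}
\frac{\mathrm{d}^2}{\mathrm{d}s^2}\,d(x,\gamma(s))^2\geq|\dot\gamma(s)|^2
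\qquad\text{for every }x\in M\text{ and every geodesic }\gamma\text{ in }B_r(x).
\end{equation}

\section{Proof of continuity in the scale}

\begin{proof}[Proof of Theorem~\ref{thm:continuity}]
By completeness, the sphere $\{q~|~d(p,q)=t\}$ lies in the image under $\exp_p$ of the null set $\{v\in T_pM~|~|v|=t\}$.
Smooth maps between manifolds of equal dimension preserve null sets, so every sphere has $\mu$-measure zero.
By Fubini's theorem, the distribution function $G(t):=\mathbb{P}(d(X_1,X_2)\leq t)$ therefore has no jumps and equals $\int_M\mu(B_t(p))\,d\mu(p)$.
Thus $G$ is continuous, and it is $K$-Lipschitz under the additional hypothesis.
For $a<b$, the complexes at scales $a$ and $b$ coincide unless some $d(X_i,X_j)$ lies in $(a,b]$.
Both claims now follow from
\[
\bigl|\E[T(\VR(\X_n,b))]-\E[T(\VR(\X_n,a))]\bigr|\leq 2A_n\binom n2\bigl(G(b)-G(a)\bigr).
\qedhere
\]
\end{proof}

\section{Convergence of expectation and variance}
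We first show that a dense sample has the right homotopy type.

\begin{proposition}
\label{prop:equivalence}
Let $M$ be a closed Riemannian manifold, let $r$ be as in Section~\ref{sec:geometry}, and let $0<t<r/5$.
Suppose that the balls $B_{t/6}(x_1),\ldots,B_{t/6}(x_n)$ cover $M$.
Then $\VR(\X,t)$ and $\check C(\X,t)$ are homotopy equivalent to $M$.
\end{proposition}

\begin{proof}
Let $S$ be either complex. For $z\in S$ and $p\in M$, put
\[
F_z(p):=\sum_i z_i\,d(x_i,p)^2 .
\]
In the Vietoris-Rips case, $F_z\leq t^2$ at every vertex of $z$.
In the \v{C}ech case, $F_z<t^2$ at a witness for $\supp z$.
In both cases the vertices of $z$ are within $2t$ of each other.

\smallskip
\emph{Step 1: the center of mass.}
Let $c$ minimize $F_z$ on $M$. We claim that
\begin{equation}
\label{eq:variance}
F_z(p)\geq F_z(c)+\tfrac12\,d(c,p)^2\qquad\text{whenever }F_z(p)\leq t^2 .
\end{equation}
Indeed, each of $c$ and $p$ is within $t$ of some vertex of $z$, hence within $3t$ of all of them, and $d(c,p)\leq4t$.
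A minimizing geodesic $\gamma:[0,1]\to M$ from $c$ to $p$ thus stays within $5t<r$ of every vertex of $z$.
So $(F_z\circ\gamma)''\geq d(c,p)^2$ by \eqref{eq:convex}, while $(F_z\circ\gamma)'(0)=0$ by minimality.
Integrating twice gives \eqref{eq:variance}.

In particular the minimizer is unique, and we call it $f(z)$.
The map $f:S\to M$ is continuous, because $M$ is compact and the graph $\{(z,c)~|~F_z(c)\leq F_z(q)\text{ for all }q\}$ is closed.

\smallskip
\emph{Step 2: some vertex is close to the center.}
Put $R:=t$ in the \v{C}ech case and $R:=5t/6$ in the Vietoris-Rips case.
We claim that $c=f(z)$ satisfies $F_z(c)<R^2$.
In the \v{C}ech case, compare $c$ with a witness.
In the Vietoris-Rips case, average \eqref{eq:variance} over the vertices $p=x_j$ of $z$:
\[
t^2\geq\sum_jz_jF_z(x_j)\geq F_z(c)+\tfrac12\sum_jz_j\,d(c,x_j)^2=\tfrac32F_z(c).
\]
Since $2/3<(5/6)^2$, the claim holds.
Consequently some vertex of $z$ lies in $B_R(f(z))$.

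\smallskip
\emph{Step 3: the homotopies.}
Define continuous maps $g:M\to S$ and $h:S\to S$ by
\[
g(p):=\Bigl[\bigl(t/6-d(x_i,p)\bigr)_+\Bigr]_i,
\qquad
h(z):=\Bigl[z_i\bigl(R-d(x_i,f(z))\bigr)_+\Bigr]_i .
\]
The first vector is nonzero by the covering hypothesis, and the second by Step~2.
The values lie in $S$, because the vertices of $g(p)$ lie in $B_{t/6}(p)$ and $\supp h(z)\subseteq\supp z$.

The set $\supp h(z)\cup\supp g(f(z))$ is also a simplex.
In the \v{C}ech case, $f(z)$ is a witness.
In the Vietoris-Rips case, each of the two supports is a simplex, and a vertex of $h(z)$ is within $R+t/6=t$ of any vertex of $g(f(z))$.
Hence the segments from $z$ to $h(z)$ and from $h(z)$ to $g(f(z))$ lie in $S$, and
\[
\mathrm{id}_S\simeq h\simeq g\circ f .
\]
Finally, Step~2 applied to $z=g(p)$ gives $d(p,f(g(p)))<R+t/6<r$.
Therefore $(p,s)\mapsto\exp_p\bigl(s\exp_p^{-1}f(g(p))\bigr)$ is a homotopy from $\mathrm{id}_M$ to $f\circ g$.
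\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Take $\epsilon_0:=r/5$ and fix $t\in(0,\epsilon_0)$.
Cover $M$ by $k$ balls of radius $t/12$, and let $\alpha>0$ be the least of their measures.
Outside an event of probability at most $k(1-\alpha)^n$, each of these balls contains a sample point.
Then the balls $B_{t/6}(X_i)$ cover $M$, so $T(\X_n,t)=T(M)$ by Proposition~\ref{prop:equivalence}.
If $P(n)$ is the polynomial bound on $|T(\X_n,t)|$, we get for every $m\geq1$
\[
\E\bigl[|T(\X_n,t)-T(M)|^m\bigr]\leq\bigl(P(n)+|T(M)|\bigr)^m\,k(1-\alpha)^n\longrightarrow0 .
\]
The case $m=1$ gives the limit of the expectation.
For $m=2$ the left side bounds the variance from above.
\end{proof}

\begin{remark}
We have used open balls in $M$ for the \v{C}ech complex, as in the application of the nerve theorem in \cite{PvK}.
The proof adapts to closed balls, and to witnesses that must be sample points.
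Replace $t/6$ by $t/10$, and $R$ by the continuous function $\sqrt{F_z(c)}+t/10$, where $c=f(z)$.
Step~2 becomes trivial, and we only need a witness for $\supp h(z)\cup\supp g(c)$.
Let $p$ be a witness for $\supp z$.
If $d(c,p)\leq9t/10$, then $p$ works.
Otherwise \eqref{eq:variance} gives $F_z(c)<(4t/5)^2$, so $R<9t/10$, and any sample point in $B_{t/10}(c)$ works.
\end{remark}

\end{document}
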